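\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{assumptionND}{Assumption ND}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof of Uniqueness of No-Delay Stationary Payoffs in Coalitional Bargaining under $M^\natural$-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider random-proposer coalitional bargaining in which utility is transferable and the first agreement ends the game. \citet{evdokimov2026} uses the fixed point index to prove that stationary expected payoffs are unique when the characteristic function is $M^\natural$-concave and all stationary equilibria are no-delay, that is, every proposer strictly prefers forming a coalition to passing. We give a short direct proof of this theorem. The proof compares two equilibria and applies one exchange inequality to the players whose payoffs rise the most. It also gives a stronger statement: under $M^\natural$-concavity, at most one stationary equilibrium payoff vector is no-delay, whether or not the game has equilibria with delay.
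\end{abstract}

\section{Introduction}

A bargaining model of coalition formation is most useful when it makes a single prediction about payoffs. With more than two players, subgame perfection is often too weak for this purpose, and the literature following \citet{baron1989} concentrates on stationary equilibria. Even then, uniqueness is not automatic. A player's continuation payoff is the price of her vote. These prices determine which coalitions are proposed, and the proposals in turn determine the prices.

This paper revisits the model of \citet{evdokimov2026}, in which a randomly recognized player either passes or offers a division of the surplus of a coalition to which she belongs. His Theorem~1 states that stationary expected payoffs are unique if the characteristic function is $M^\natural$-concave and all equilibria are no-delay.\footnote{$M^\natural$-concavity is the exchange form of the gross substitutes condition of \citet{kelso1982}; see \citet{fujishige2003}.} Recognition probabilities and discount factors may differ across players, and surplus need not be monotone. His proof, the only one we know of, is local. It describes the ties among optimal coalitions through an equitable grouping of the players, analyzes the faces of a polytope of inclusion probabilities, and computes a block-triangular determinant along a homotopy. This shows that each equilibrium payoff vector is isolated and has fixed point index $+1$. Uniqueness follows because the indices sum to one.

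We make two contributions. First, we prove the theorem in its full generality by comparing two equilibria directly. The comparison uses only the payoff equations and the definition of $M^\natural$-concavity, and ties need no separate treatment. Second, the comparison requires only that the two equilibria at hand be no-delay. Theorem~\ref{thm} therefore shows that an $M^\natural$-concave game has at most one no-delay equilibrium payoff vector, even when it also has equilibria with delay.

The idea is as follows. Given two no-delay equilibria, pass from one to the other in the direction in which the largest proposer surplus does not rise. Suppose that some payoff rises, and let $A$ be the set of players whose payoffs rise the most. The exchange property implies that no member of $A$ gains proposer surplus and that no proposer includes more members of $A$ than before. But a player who earns more without gaining proposer surplus must be included more often, which is impossible for all members of $A$ at once. So no payoff rises. The largest proposer surplus then cannot fall, and the same argument run backward shows that no payoff falls.

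Our argument draws on the theory of gross substitutes. Looking at the goods whose prices rise the most is the classical way to prove uniqueness of competitive equilibrium \citep{arrow1959}; see \citet{galichon2025} for related results on correspondences. For indivisible goods, \citet{segalhalevi2016} show that gross substitutes demand moves from goods with larger price increases to goods with smaller ones. Part~(ii) of Lemma~\ref{lem} is a counting form of this principle. It is also close to standard properties of $L^\natural$-convex functions \citep[Chapter~7]{murota2003}, and we claim no novelty for it. Bargaining adds a difficulty, because each player's proposer surplus depends on the prices of the others. Part~(i) of the lemma, together with the choice of direction, resolves it. Exchanges between the optimal coalitions of different proposers are already used by \citet[Lemma~5]{evdokimov2026} to compare surpluses at one payoff vector. We make such an exchange across two payoff vectors.

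When the surplus is fixed and agreement requires a quota of votes, \citet{eraslan2002} derives uniqueness from monotonicity properties of equilibrium payoffs, and \citet{kalandrakis2015} recovers it by reducing the equilibrium conditions to two unknowns. Our use of a single number to rank equilibria is in the spirit of these proofs. \citet{eraslan2013} use the fixed point index to treat a fixed surplus with arbitrary proposer-dependent families of winning coalitions. Those families need not have an exchange property, so their theorem does not follow from ours.

Section~\ref{model} sets out the model and the payoff equations. Section~\ref{exchange} proves the comparison lemma, and Section~\ref{uniqueness} deduces the theorem. Section~\ref{conclusion} comments on the scope of the argument. The appendix contains the routine proofs of existence and of the payoff equations, so that no result of \citet{evdokimov2026} is used in proving Theorem~\ref{thm}.

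\section{The model}\label{model}

We adopt the model and terminology of \citet{evdokimov2026}. Let $N=\{1,\dots,n\}$, with $n\geq2$, be the set of players. Player $i$ has a discount factor $\delta_i\in(0,1)$ and a recognition probability $p_i>0$, where $\sum_{i\in N}p_i=1$. The \textit{feasible coalitions} form a family $\mathcal W$ of non-empty subsets of $N$. Those containing $i$ form the subfamily $\mathcal W^i$, which is non-empty for each $i$. The \textit{characteristic function} $\chi:\mathcal W\to\mathbb R_{++}$ gives the surplus of each feasible coalition. No monotonicity is imposed on $\mathcal W$ or $\chi$. We abbreviate $\sum_{i\in C}x_i$ to $x_C$, and $\Delta(X)$ denotes the set of probability distributions on a finite set $X$.

In each period, a proposer $j$ is drawn according to $p$. She may pass, which we identify with choosing the empty coalition and setting $\chi(\varnothing)=0$. Otherwise she names a coalition $C\in\mathcal W^j$ and an allocation $x\in\mathbb R^n_+$ that vanishes outside $C$ and satisfies $x_C\leq\chi(C)$. The members of $C$ then vote simultaneously. Unanimous acceptance in period $t$ ends the game with payoff $\delta_i^{t-1}x_i$ to each player $i$. After a pass or a rejection, a new period begins. Perpetual disagreement is worth zero.

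\subsection{Expected payoffs}

In a stationary strategy profile, each proposer draws her proposal from a fixed distribution, and each voter accepts with a probability that depends only on her own share. The \textit{expected payoff} $y_i$ of player $i$ is her value from moving to the next period, discounted to the current one. An \textit{equilibrium} is a stationary subgame perfect equilibrium in which voting is weakly undominated: player $i$ accepts if $x_i>y_i$ and rejects if $x_i<y_i$. The associated vector $y\in\mathbb R^n_+$ is an \textit{equilibrium payoff vector}.

For any $y\in\mathbb R^n_+$, let $f_y(C)=\chi(C)-y_C$ be the net surplus of coalition $C$. The \textit{proposer surplus} and \textit{maximizing menu} of player $i$ are
\[
    S_i(y)=\max_{C\in\mathcal W^i\cup\{\varnothing\}}f_y(C),
    \qquad
    \mathcal C_i(y)=\argmax_{C\in\mathcal W^i\cup\{\varnothing\}}f_y(C).
\]
Write $S^*(y)=\max_{i\in N}S_i(y)$ for the largest proposer surplus. It is nonincreasing in each coordinate of $y$.

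A vector $y\in\mathbb R^n_+$ is \textit{no-delay} if $S_i(y)>0$ for all $i\in N$. In that case $\mathcal C_i(y)\subseteq\mathcal W^i$ for all $i$, and $S^*(y)=\max_{C\in\mathcal W}f_y(C)$. Evdokimov's theorem is stated under the following hypothesis.

\begin{assumptionND}
Every equilibrium payoff vector is no-delay.
\end{assumptionND}

\subsection{Characterization of expected payoffs}

In a no-delay equilibrium, player $i$ is paid $y_i$ whenever she belongs to the coalition that forms, and she collects an additional $S_i(y)$ when she proposes. If $\mu_i$ is the probability that she belongs to this coalition, then $y_i=\delta_i\bigl(p_iS_i(y)+\mu_iy_i\bigr)$. The next proposition solves this equation for $\mu_i$ and records existence. Both facts are standard, and Appendix~\ref{appendix} proves them.

\begin{proposition}\label{prop}
An equilibrium exists. If $y$ is a no-delay equilibrium payoff vector, then all its coordinates are positive, and there are distributions $\rho_j\in\Delta(\mathcal C_j(y))$, $j\in N$, such that
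\begin{equation}\label{inclusion}
    \frac1{\delta_i}-\frac{p_iS_i(y)}{y_i}=\sum_{j\in N}p_j\sum_{C\ni i}\rho_j(C),\qquad i\in N.
\end{equation}
\end{proposition}

We write $\mu_i(y)$ for the common value of the two sides of \eqref{inclusion}.

\section{\texorpdfstring{$M^\natural$}{M-natural}-concave characteristic functions}\label{exchange}

\begin{definition}[$M^\natural$-concavity]\label{def}
The function $\chi$ is \textit{$M^\natural$-concave} on $\mathcal W$ if, whenever $C,D\in\mathcal W$ and $i\in D\setminus C$, there is a set $K\subseteq C\setminus D$ with $|K|\leq1$ such that
\[
    C'=(C\setminus K)\cup\{i\}\qquad\text{and}\qquad D'=(D\setminus\{i\})\cup K
\]
belong to $\mathcal W$ and satisfy $\chi(C')+\chi(D')\geq\chi(C)+\chi(D)$.
\end{definition}

This is Definition~2 of \citet{evdokimov2026}, whose two alternatives are the cases $K=\varnothing$ and $|K|=1$. The following lemma compares any two no-delay vectors. They need not arise in equilibrium.

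\begin{lemma}\label{lem}
Let $\chi$ be $M^\natural$-concave on $\mathcal W$. Let $y$ and $z$ be no-delay vectors with $m=\max_{i\in N}(z_i-y_i)>0$, and put $A=\{i\in N:z_i-y_i=m\}$. Then:
\begin{enumerate}[(i)]
    \item $S_i(z)-S_i(y)\leq S^*(z)-S^*(y)$ for all $i\in A$;
    \item $|D\cap A|\leq|C\cap A|$ for all $j\in N$, $C\in\mathcal C_j(y)$, and $D\in\mathcal C_j(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: The exchange inequality.}
Given $C,D\in\mathcal W$ and $i\in A\cap(D\setminus C)$, take $K$, $C'$, and $D'$ from Definition~\ref{def}. Since $z_i-y_i=m$,
\begin{equation}\label{key}
    f_y(C')+f_z(D')-f_y(C)-f_z(D)\;\geq\;m-(z_K-y_K)\;\geq\;0.
\end{equation}
The last inequality is strict unless $K$ consists of one member of $A$.

\textit{Step 2: Proposer surpluses.}
Let $i\in A$. Choose $D\in\mathcal C_i(z)$, and choose $C\in\mathcal W$ with $f_y(C)=S^*(y)$. If $i\in C$, then $S_i(y)=S^*(y)$, and (i) follows from $S_i(z)\leq S^*(z)$. If $i\notin C$, apply Step~1. Because $C'\in\mathcal W^i$, we obtain
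\[
    S^*(y)+S_i(z)=f_y(C)+f_z(D)\leq f_y(C')+f_z(D')\leq S_i(y)+S^*(z),
\]
which is (i).

\textit{Step 3: Recruitment counts.}
Fix $j\in N$ and $C\in\mathcal C_j(y)$. Suppose that some $D\in\mathcal C_j(z)$ has $|D\cap A|>|C\cap A|$, and choose such a $D$ with $|D\setminus C|$ minimal. There is then a player $i\in A\cap(D\setminus C)$, and we apply Step~1. Player $j$ lies in $C\cap D$ and is not moved, so $C',D'\in\mathcal W^j$. Optimality of $C$ and $D$ gives $f_y(C')\leq f_y(C)$ and $f_z(D')\leq f_z(D)$. These two inequalities and those in \eqref{key} must therefore all be equalities. Hence $D'\in\mathcal C_j(z)$, and $K$ consists of one member of $A$. It follows that $|D'\cap A|=|D\cap A|$ and $|D'\setminus C|=|D\setminus C|-1$, contrary to the choice of $D$. This proves (ii).
\end{proof}

\section{Uniqueness under \texorpdfstring{$M^\natural$}{M-natural}-concavity}\label{uniqueness}

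We now combine Lemma~\ref{lem} with equation \eqref{inclusion}. The second assertion below is Theorem~1 of \citet{evdokimov2026}.

\begin{theorem}\label{thm}
Let $\chi$ be $M^\natural$-concave on $\mathcal W$. Then there is at most one no-delay equilibrium payoff vector. In particular, under Assumption ND there is exactly one equilibrium payoff vector.
\end{theorem}

\begin{proof}
We claim that any two no-delay equilibrium payoff vectors $y$ and $z$ satisfy
\begin{equation}\label{claim}
    S^*(z)\leq S^*(y)\quad\implies\quad z_i\leq y_i\ \text{ for all }i\in N.
\end{equation}
Suppose that $S^*(z)\leq S^*(y)$ but $\max_i(z_i-y_i)>0$, and let $A$ be the non-empty set in Lemma~\ref{lem}. For $i\in A$, we have $z_i>y_i>0$, and part~(i) gives $0<S_i(z)\leq S_i(y)$. Thus
\[
    \mu_i(z)=\frac1{\delta_i}-\frac{p_iS_i(z)}{z_i}>\frac1{\delta_i}-\frac{p_iS_i(y)}{y_i}=\mu_i(y),\qquad i\in A.
\]
On the other hand, let $(\rho_j)$ and $(\tau_j)$ be the distributions that Proposition~\ref{prop} provides for $y$ and $z$. Summing \eqref{inclusion} over $A$ and using part~(ii) gives
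\[
    \sum_{i\in A}\mu_i(z)=\sum_{j\in N}p_j\sum_{D\in\mathcal C_j(z)}\tau_j(D)\,|D\cap A|
    \leq\sum_{j\in N}p_j\sum_{C\in\mathcal C_j(y)}\rho_j(C)\,|C\cap A|=\sum_{i\in A}\mu_i(y).
\]
This contradiction proves \eqref{claim}.

Now take two no-delay equilibrium payoff vectors and label them so that $S^*(z)\leq S^*(y)$. By \eqref{claim}, $z\leq y$. Since $S^*$ is nonincreasing, $S^*(y)\leq S^*(z)$, and \eqref{claim} with the roles reversed gives $y\leq z$. Hence $y=z$. The second assertion follows because an equilibrium exists.
\end{proof}

The two three-player examples of \citet[Section~3]{evdokimov2026} show where the hypotheses enter. His Example~1 is $M^\natural$-concave and has the equilibrium payoff vectors $(0,\frac37,\frac37)$, $(0,\frac25,\frac25)$, and $(\frac6{425},\frac6{17},\frac6{17})$, of which only the last is no-delay. The first assertion of Theorem~\ref{thm} applies to this game although Assumption ND fails, and it cannot be extended to all equilibria. A pass leaves every player with her expected payoff, so it counts in the payoff equations as if all of $A$ had been included.

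His Example~2 satisfies Assumption ND but is not $M^\natural$-concave. Two of its equilibrium payoff vectors are $y=(\frac{51}{23},\frac45,\frac45)$ and $z=(\frac32,\frac75,\frac75)$, for which $A=\{2,3\}$. Player~2 proposes $\{2\}$ at $y$ and $\{1,2,3\}$ at $z$, so the conclusion of Lemma~\ref{lem}(ii) fails.

\section{Conclusion}\label{conclusion}

Under $M^\natural$-concavity, uniqueness of no-delay stationary payoffs follows from the single inequality \eqref{key}. For the players whose payoffs rise the most, this inequality limits both their proposer surpluses and how often they are included, and the payoff equations then rule out the rise.

The argument exchanges players between coalitions that are optimal at different payoff vectors, so it relies on $M^\natural$-concavity as a global property. The index argument needs equitable grouping only near equilibria, and \citet{evdokimov2026} observes that this property can hold without $M^\natural$-concavity. Such games lie outside the statement of his theorem, and we have not treated them.

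\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{prop}}\label{appendix}

The argument is the usual one for random-proposer games; compare \citet{eraslan2002} and \citet[Proposition~1]{evdokimov2026}. It does not involve $M^\natural$-concavity. For existence we use the theorem of \citet{kakutani1941}: a correspondence from a non-empty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are non-empty and convex.

\begin{proof}
\textit{Step 1: A bound on the proposer's payoff.}
Suppose that expected payoffs are $y$ and that each player $k$ rejects shares below $y_k$. A pass or a rejection gives proposer $j$ the payoff $y_j$. An accepted proposal $(C,x)$ has $x_k\geq y_k$ for all $k\in C$, and so gives her
\begin{equation}\label{bound}
    x_j\leq\chi(C)-x_{C\setminus\{j\}}\leq y_j+f_y(C)\leq y_j+S_j(y).
\end{equation}
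In every case she obtains at most $y_j+S_j(y)$.

\textit{Step 2: The payoff equations.}
Consider an equilibrium with a no-delay payoff vector $y$. Proposer $j$ can choose $C\in\mathcal C_j(y)$, offer $y_k+\varepsilon$ to each other member $k$, and keep $y_j+S_j(y)-(|C|-1)\varepsilon$. For small $\varepsilon>0$, all members accept, including $j$. Her equilibrium payoff when recognized therefore equals the bound $y_j+S_j(y)$, which must be attained with probability one. Since $S_j(y)>0$, with probability one she makes a proposal that is accepted and satisfies \eqref{bound} with equality throughout. That is, $C\in\mathcal C_j(y)$, each other member $k$ receives $y_k$, and she receives $y_j+S_j(y)$.

Let $\rho_j$ be the distribution of her coalition, and let $\mu_i$ be the right-hand side of \eqref{inclusion}. Averaging over proposers and discounting gives $y_i=\delta_i\bigl(p_iS_i(y)+\mu_iy_i\bigr)$. Thus $y_i\geq\delta_ip_iS_i(y)>0$, and dividing the equation by $\delta_iy_i$ yields \eqref{inclusion}.

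\textit{Step 3: Existence.}
Let $b=\max_{C\in\mathcal W}\chi(C)$ and $X=[0,b]^n\times\prod_{j\in N}\Delta(\mathcal W^j\cup\{\varnothing\})$. For $(y,\rho)\in X$, put
\[
    q=\sum_{j\in N}p_j\rho_j(\varnothing),\qquad
    \mu_i=\sum_{j\in N}p_j\sum_{C\ni i}\rho_j(C),\qquad
    t_i(y,\rho)=\delta_i\bigl(p_iS_i(y)+(\mu_i+q)y_i\bigr).
\]
Because $\mu_i+q\leq1$, we have $0\leq t_i(y,\rho)\leq S_i(y)+y_i\leq b$. Hence
\[
    (y,\rho)\longmapsto\{t(y,\rho)\}\times\prod_{j\in N}\Delta(\mathcal C_j(y))
\]
is a correspondence from $X$ to itself with non-empty convex values. Its graph is closed because $t$ is continuous and a coalition that is not maximizing at $y$ is not maximizing near $y$. Let $(y,\rho)$ be a fixed point.

Define strategies as follows. Each player $k$ accepts exactly the shares $x_k\geq y_k$. Proposer $j$ draws $C$ from $\rho_j$ and passes if $C=\varnothing$. Otherwise she offers $y_k$ to each other member $k$ and keeps $y_j+S_j(y)$. All these offers are accepted, and $j$ passes only if $S_j(y)=0$. The expected payoffs $v$ of this profile therefore satisfy
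\[
    v_i=\delta_i\bigl(p_iS_i(y)+\mu_iy_i+qv_i\bigr)=y_i+\delta_iq\,(v_i-y_i),\qquad i\in N.
\]
Since $\delta_iq<1$, we have $v=y$. The voting rules are then optimal and weakly undominated, and each proposer attains the bound of Step~1. No one-shot deviation is profitable. As payoffs are bounded and discounted, the profile is an equilibrium.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arrow et~al.(1959)]{arrow1959}
Arrow, Kenneth J., H. D. Block, and Leonid Hurwicz. 1959. ``On the Stability of the Competitive Equilibrium, II.'' \textit{Econometrica} 27(1): 82--109.

\bibitem[Baron and Ferejohn(1989)]{baron1989}
Baron, David P., and John A. Ferejohn. 1989. ``Bargaining in Legislatures.'' \textit{American Political Science Review} 83(4): 1181--1206.

\bibitem[Eraslan(2002)]{eraslan2002}
Eraslan, H\"ulya. 2002. ``Uniqueness of Stationary Equilibrium Payoffs in the Baron--Ferejohn Model.'' \textit{Journal of Economic Theory} 103(1): 11--30.

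\bibitem[Eraslan and McLennan(2013)]{eraslan2013}
Eraslan, H\"ulya, and Andrew McLennan. 2013. ``Uniqueness of Stationary Equilibrium Payoffs in Coalitional Bargaining.'' \textit{Journal of Economic Theory} 148(6): 2195--2222.

\bibitem[Evdokimov(2026)]{evdokimov2026}
Evdokimov, Kirill S. 2026. ``Multiplicity and Uniqueness of Stationary Expected Payoffs in Coalitional Bargaining.'' arXiv:2611.00542.

\bibitem[Fujishige and Yang(2003)]{fujishige2003}
Fujishige, Satoru, and Zaifu Yang. 2003. ``A Note on Kelso and Crawford's Gross Substitutes Condition.'' \textit{Mathematics of Operations Research} 28(3): 463--469.

\bibitem[Galichon et~al.(2025)]{galichon2025}
Galichon, Alfred, Larry Samuelson, and Lucas Vernet. 2025. ``Unified Gross Substitutes and Inverse Isotonicity for Equilibrium Problems.'' \textit{Theoretical Economics} 20: 941--971.

\bibitem[Kakutani(1941)]{kakutani1941}
Kakutani, Shizuo. 1941. ``A Generalization of Brouwer's Fixed Point Theorem.'' \textit{Duke Mathematical Journal} 8(3): 457--459.

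\bibitem[Kalandrakis(2015)]{kalandrakis2015}
Kalandrakis, Tasos. 2015. ``Computation of Equilibrium Values in the Baron and Ferejohn Bargaining Model.'' \textit{Games and Economic Behavior} 94: 29--38.

\bibitem[Kelso and Crawford(1982)]{kelso1982}
Kelso, Alexander S., and Vincent P. Crawford. 1982. ``Job Matching, Coalition Formation, and Gross Substitutes.'' \textit{Econometrica} 50(6): 1483--1504.

\bibitem[Murota(2003)]{murota2003}
Murota, Kazuo. 2003. \textit{Discrete Convex Analysis}. Philadelphia: SIAM.

\bibitem[Segal-Halevi et~al.(2016)]{segalhalevi2016}
Segal-Halevi, Erel, Avinatan Hassidim, and Yonatan Aumann. 2016. ``Demand-Flow of Agents with Gross-Substitute Valuations.'' \textit{Operations Research Letters} 44(6): 757--760. arXiv:1607.01989.

\end{thebibliography}

\end{document}
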